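\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pt}{\partial_t}
\newcommand{\pnu}{\partial_\nu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{What a tangential gradient sentinel observes in the heat equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a solution of the linear heat equation with dynamic boundary conditions (with surface diffusion and without potentials) is determined by the tangential gradient of its trace. The domain is bounded, its boundary is smooth and connected, and in dimensions above three it is assumed star-shaped. The gradient is measured on the whole boundary or, if the boundary is analytic, on any open piece of it. We prove an observability inequality modulo the invisible solutions, in any time $T$ and with cost $Ce^{C/T}$. The invisible solutions form an infinite-dimensional space exactly when the domain is a ball. For every other shape they reduce to the constants, except for finitely many sizes of the domain, and some convex planar shapes do have exceptional sizes. Outside these cases, a mass-preserving surface flux drives every state exactly to equilibrium. The proof also shows that, unless the domain is a ball, the Helmholtz equation has only finitely many solutions with constant Dirichlet and Neumann data, counted up to scalar multiples over all positive frequencies and all ratios of the two constants.
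\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\geq 2$, be a bounded domain whose boundary $\Gamma$ is connected and of class $C^\infty$, with outward normal $\nu$. Given $T>0$ and a nonempty open set $\G\subseteq\Gamma$, write $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $\Sigma_\G=\G\times(0,T)$. We study the system
\begin{align}\label{heat}
\begin{cases}
\pt\psi-\Delta\psi=0&\text{in }Q,\\
\pt\psi_\Gamma+\pnu\psi-\Delta_\Gamma\psi_\Gamma=0,\quad \psi|_\Gamma=\psi_\Gamma&\text{on }\Sigma,\\
(\psi,\psi_\Gamma)(0)=u\in L^2(\Omega)\times L^2(\Gamma).
\end{cases}
\end{align}

For a semilinear version of \eqref{heat}, Santos, Carre\~no and Morales \cite{SCM} introduced the sentinel
\[
\Phi(y,y_\Gamma)=\frac12\iint_{\mathcal O\times(0,T)}|y|^2\,dx\,dt+\frac12\iint_{\Sigma_\G}|\nabla_\Gamma y_\Gamma|^2\,dS\,dt,
\]
and constructed controls that insensitize it, acting in a region that meets $\mathcal O\subset\Omega$. Their Carleman estimate recovers the perturbation $\psi$ through the bulk term of $\Phi$. The tangential term is absorbed as an error. This suggests a question: \emph{what does the tangential term see by itself?}

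\begin{definition}
The \emph{blind space} $\N=\N(\Omega)$ is the set of data $u$ for which the solution of \eqref{heat} satisfies $\nabla_\Gamma\psi_\Gamma=0$ on $\Sigma_\G$. We denote by $\Pi$ the orthogonal projection of $L^2(\Omega)\times L^2(\Gamma)$ onto $\N$.
\end{definition}

For the linear equation with $\mathcal O=\emptyset$, a perturbation $u\in\N$ of the initial datum leaves $\Phi$ unchanged, whatever the source and the control. In a general direction $u$, the second derivative of $\Phi$ is $\|\nabla_\Gamma\psi_\Gamma\|^2_{L^2(\Sigma_\G)}$. Our aim is to determine $\N$ and to bound this quantity from below on $\N^\perp$.

System \eqref{heat} is known to be observable from the values of $\psi$ in an interior open set \cite{MMS}, and from those of $\psi_\Gamma$ in an open part of the boundary \cite{CEKM}. Sentinels containing the full gradient in the bulk go back to Guerrero \cite{Gue}. The full gradient misses only the constant solutions. The tangential gradient, in contrast, determines the trace only up to \emph{a function of time}. In a ball this function cannot be recovered, since every radial solution is invisible. A proof that recovers it must therefore use the shape of $\Omega$.

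The shape enters through the overdetermined problem
\begin{align}\label{over}
\Delta u+k^2u=0\ \text{ in }\Omega,\qquad u=b,\quad \pnu u=c\ \text{ on }\Gamma,\qquad k>0,\quad b,c\in\R.
\end{align}
Blind modes correspond to $c=k^2b$. When $c=0$ (Schiffer's problem) or $b=0$, Berenstein \cite{Ber} and Berenstein and Yang \cite{BY} proved that only balls carry solutions for infinitely many $k$. Dai, Sun, Wei and Zhang \cite{DSWZ} give quantitative versions for uniformly convex planar domains. For $c\ne0$ and free $b$, Dalmasso \cite{Dal} proved finiteness in the plane under additional assumptions on the domain. A single solution does not force symmetry: see Wheeler \cite{Whe} for $bc<0$, and \cite{Conv} and its references for $bc=0$. Our problem requires a quantitative statement in which the ratio $c/b$ varies with $k$. To our knowledge, observability from the tangential gradient has not been considered before.

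\subsection{Functional setting}

As in \cite{SCM}, let $\LL=L^2(\Omega)\times L^2(\Gamma)$, with norm $\|\cdot\|$, and let $\mathbb H^l$ consist of the pairs $(u,u_\Gamma)\in H^l(\Omega)\times H^l(\Gamma)$ with $u|_\Gamma=u_\Gamma$. We abbreviate a pair by its first letter, and allow complex values when convenient. The operator
\[
Au=(-\Delta u,\ \pnu u-\Delta_\Gamma u_\Gamma),\qquad D(A)=\mathbb H^2,
\]
is self-adjoint with compact resolvent \cite{MMS}, and
$\|\sqrt A\,u\|^2=\|\nabla u\|^2_{L^2(\Omega)}+\|\nabla_\Gamma u_\Gamma\|^2_{L^2(\Gamma)}$.
The solution of \eqref{heat} is $\psi(t)=e^{-tA}u$, and the energy identity gives
\begin{align}\label{energy}
\|\nabla_\Gamma\psi_\Gamma\|_{L^2(\Sigma)}\le\|u\|.
\end{align}
Elliptic regularity, applied alternately on $\Gamma$ and in $\Omega$, shows that $D(A^l)$ embeds continuously in $\mathbb H^{2l}$.

We write the eigenvalues of $A$ as $k_j^2$, with $0=k_0<k_1\le k_2\le\cdots$. A min-max comparison with the direct sum of the Neumann Laplacian and $-\Delta_\Gamma$ gives $k_j\ge j^{1/d}/C$. Finally, $[v]$ is the mean of $v_\Gamma$ over $\Gamma$, and
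\[
v^\circ=v_\Gamma-[v],\qquad \Gamma_L=\Gamma\times(-L,L).
\]

\subsection{Main results}

We use two hypotheses.
\begin{itemize}
\item[{\bf (H1)}] $\Gamma$ is connected and of class $C^\infty$. If $d\ge4$, then $\Omega$ is star-shaped.
\item[{\bf (H2)}] Either $\G=\Gamma$, or $\Gamma$ is real-analytic and $\G$ is any nonempty open subset of $\Gamma$.
\end{itemize}
Under {\bf (H2)}, the space $\N$ depends neither on $T$ nor on $\G$ (Lemma \ref{lem:blind}).

\begin{theorem}\label{thm:obs}
Assume {\bf (H1)} and {\bf (H2)}. There is $C=C(\Omega,\G)$ such that, for all $T>0$ and $u\in\LL$, the solution of \eqref{heat} satisfies
\begin{align}\label{obs}
\|(I-\Pi)\psi(T)\|\le Ce^{C/T}\,\|\nabla_\Gamma\psi_\Gamma\|_{L^2(\Sigma_\G)}.
\end{align}
\end{theorem}

The next theorem describes what is lost in \eqref{obs}. System \eqref{heat} is not scale invariant, so the size of the domain matters as well as its shape.

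\begin{theorem}\label{thm:blind}
Assume {\bf (H1)} and {\bf (H2)}.
\begin{itemize}
\item[(a)] If $\Omega$ is a ball, then $\N$ is the space of all radial pairs.
\item[(b)] If $\Omega$ is not a ball, then $\dim\N<\infty$. Moreover, $\N(r\Omega)$ consists of the constants for all $r>0$ outside a finite set.
\item[(c)] This finite set can be nonempty. There are strictly convex analytic planar domains, other than discs, with $\dim\N\ge2$.
\end{itemize}
\end{theorem}

The dual problem is control by a tangent vector field $h$, which moves heat along the boundary without adding or removing any:
\begin{align}\label{control}
\begin{cases}
\pt y-\Delta y=0&\text{in }Q,\\
\pt y_\Gamma+\pnu y-\Delta_\Gamma y_\Gamma=\nabla_\Gamma\cdot(\mathbf 1_\G h),\quad y|_\Gamma=y_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)(0)=y^0.
\end{cases}
\end{align}

\begin{corollary}\label{cor}
Assume {\bf (H1)} and {\bf (H2)}. For all $T>0$ and $y^0\in\LL$, there is $h$ with $\|h\|_{L^2(\Sigma_\G)}\le Ce^{C/T}\|y^0\|$ such that $y(T)=e^{-TA}\Pi y^0$. Every initial state can be driven to a constant if and only if $\N$ consists of the constants. Thus this property fails on all balls, and holds for all but finitely many dilates of any other domain satisfying the hypotheses.
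\end{corollary}

Part (b) of Theorem \ref{thm:blind} comes from a statement that does not involve dynamic boundary conditions. In dimensions two and three, it extends the finiteness theorems quoted above to all ratios of $b$ and $c$ simultaneously, with no convexity assumption.

\begin{theorem}\label{thm:over}
Assume {\bf (H1)}, and suppose that $\Omega$ is not a ball. Only finitely many $k>0$ admit a solution $u\not\equiv0$ of \eqref{over} for some $(b,c)\in\R^2$. For each such $k$, the triple $(u,b,c)$ is unique up to a scalar factor.
\end{theorem}

The proofs have two main ingredients. The first is a lower bound for boundary integrals of waves that travel along the normals of $\Gamma$. Its leading-order part follows Berenstein and Yang \cite{BY}: cancellation forces double normals of constant length $w$, and the relation $\prod_i(1-w\kappa_i)=\pm1$ between the principal curvatures. In dimension three this leaves tube-like surfaces. The idea of turning to the next term of the expansion is also in \cite{BY}. Here we compute that term in closed form, including the derivatives of the curvatures, and obtain an obstruction that does not depend on $(b,c)$.

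The second ingredient turns this bound on individual frequencies into an estimate for sums of modes. The boundary integrals are symbols of compactly supported convolutions in time. Applying such a convolution to a wave whose tangential gradient is known produces a wave whose whole trace is known, up to a smoothing error.

Section \ref{sec:elem} contains preliminary results. Section \ref{sec:phase} proves the lower bound, and Section \ref{sec:wave} deduces observability for the associated wave system. The main results are proved in Section \ref{sec:proofs}. Section \ref{sec:comments} lists what remains open.

\section{Elementary results}\label{sec:elem}

\subsection{Propagation along the boundary and blind modes}

\begin{lemma}\label{lem:analytic}
Assume {\bf (H2)}. There are $C>0$ and $\theta_0\in(0,1)$ such that
\[
\|\nabla_\Gamma v_\Gamma\|_{L^2(\Gamma)}\le C\|\nabla_\Gamma v_\Gamma\|_{L^2(\G)}^{\theta_0}\,\|e^{\sqrt A}v\|^{1-\theta_0}\qquad\text{for all }v\in D(e^{\sqrt A}).
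\]
\end{lemma}

\begin{proof}
The case $\G=\Gamma$ is immediate, so let $\Gamma$ be analytic. The function $W(s)=\cosh(s\sqrt A)v$ is smooth on $\overline\Omega\times(-1,1)$ and solves
\[
(\partial_s^2+\Delta)W=0\ \text{ in }\Omega\times(-1,1),\qquad (\partial_s^2+\Delta_\Gamma)W-\pnu W=0\ \text{ on }\Gamma\times(-1,1).
\]
The principal part of the boundary operator is tangential and elliptic, so the complementing condition holds as it does for the Dirichlet problem. A smooth solution of a linear elliptic problem that satisfies this condition, with analytic coefficients, data and boundary, is analytic up to the boundary \cite[Sections 6.6--6.7]{Mor}. Hence $v_\Gamma$ is analytic.

Cover $\Gamma$ by the interiors of finitely many compact balls in analytic charts. For $m\in\mathbb N$, consider the set of $v$ with $|\partial^\alpha v_\Gamma|\le m^{|\alpha|+1}|\alpha|!$ on these balls, for all $\alpha$. These sets are closed, convex and symmetric, and they cover the Banach space $D(e^{\sqrt A})$. By Baire's theorem, one of them contains a ball about the origin. Thus each first derivative $g$ of $v_\Gamma$ in a chart satisfies
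\[
|\partial^\alpha g|\le M\rho^{-|\alpha|}|\alpha|!,\qquad M=C\|e^{\sqrt A}v\|,
\]
with $C$ and $\rho$ independent of $v$.

If such bounds hold on a ball $B_{2R}$ and $F\subset B_R$ has positive measure, then $\|g\|_{L^\infty(B_R)}\le C\|g\|_{L^1(F)}^\theta M^{1-\theta}$, where $C$ and $\theta\in(0,1)$ do not depend on $g$ or $M$ (\cite{Ves}; see also \cite{AEWZ}). Since $\Gamma$ is compact and connected, finitely many applications along chains of balls starting in $\G$ give the lemma.
\end{proof}

\begin{lemma}\label{lem:blind}
Assume {\bf (H2)}. Then $\N$ is the closed span of the eigenfunctions of $A$ with constant trace. Those with eigenvalue $k^2>0$ are the nonzero solutions of \eqref{over} with $c=k^2b$. If $\Omega$ is a ball, $\N$ is the space of radial pairs.
\end{lemma}

\begin{proof}
Let $u\in\N$. By analyticity in time, $\nabla_\Gamma\psi_\Gamma=0$ on $\G$ for all $t>0$. Letting $t\to\infty$ and arguing by induction on the eigenvalues, we see that every spectral component of $u$ has zero tangential gradient on $\G$. By Lemma \ref{lem:analytic}, its trace is constant. The reverse inclusion follows from \eqref{energy}, and the relation $c=k^2b$ is the boundary component of the eigenvalue equation.

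A solution of \eqref{over} is determined by $(k,b,c)$. Indeed, if $b=c=0$, its extension by zero is a compactly supported solution in $\R^d$, so it vanishes. In a ball, every solution is therefore invariant under the orthogonal group. Conversely, the space of radial pairs reduces $A$, so it is spanned by radial eigenfunctions.
\end{proof}

We fix a real orthonormal basis $(\phi_j)$ with $A\phi_j=k_j^2\phi_j$, each of whose elements lies in $\N$ or in $\N^\perp$.

\subsection{Observation of waves from the whole trace}

\begin{lemma}\label{lem:mult}
There are $L_0,C>0$ such that every finite sum $Z(s)=\sum_{j\ge1}(z_j^+e^{ik_js}+z_j^-e^{-ik_js})\phi_j$ satisfies
\[
\sum_j k_j^2\big(|z_j^+|^2+|z_j^-|^2\big)\le C\|Z_\Gamma\|^2_{H^2(\Gamma_{L_0})}.
\]
\end{lemma}

\begin{proof}
The energy $\mathcal E=\|Z_s\|^2+\|\sqrt AZ\|^2$ is constant and equals twice the left-hand side. Also $\|Z\|^2\le\mathcal E/k_1^2$. We have $Z_{ss}=\Delta Z$ in $\Omega$, so the classical multiplier $MZ=x\cdot\nabla Z+\frac{d-1}2Z$ gives
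\begin{align*}
\frac12\int_{-L}^L\!\int_\Omega\big(|Z_s|^2+|\nabla Z|^2\big)
=&-\re\Big[\int_\Omega Z_s\overline{MZ}\Big]_{-L}^{L}\\
&+\iint_{\Gamma_L}\Big(\re(\pnu Z\,\overline{MZ})+\frac{x\cdot\nu}2\big(|Z_s|^2-|\nabla Z|^2\big)\Big).
\end{align*}
On $\Gamma$ we have $\pnu Z=(\Delta_\Gamma-\partial_s^2)Z_\Gamma$. Adding the surface part of the energy to both sides, we obtain $L\mathcal E\le C\mathcal E+C\|Z_\Gamma\|^2_{H^2(\Gamma_L)}$, with $C$ independent of $L$. Take $L_0=2C$.
\end{proof}

\section{Stationary phase inequalities on domains other than balls}\label{sec:phase}

We call a \emph{beam} a family
\[
V_k(x)=\eta(x)\int_{\mathbb S^{d-1}}e^{ik(x\cdot\xi-p(\xi))}\chi(\xi)\,d\xi,\qquad k\in\R,
\]
where $\eta$, $\chi$ and $p$ are real and smooth, and the phase has no critical point $\xi\in\supp\chi$ when $x\in\overline\Omega\cap\supp\nabla\eta$. By integration by parts in $\xi$, every term in which $\eta$ is differentiated decays rapidly in $k$. In particular,
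\begin{align}\label{quasi}
(\Delta+k^2)V_k=O(|k|^{-\infty})\quad\text{uniformly on }\overline\Omega.
\end{align}
The goal of this section is the following estimate.

\begin{proposition}\label{prop:beam}
Assume {\bf (H1)}, and suppose that $\Omega$ is not a ball. There are two beams $V^1,V^2$ and constants $C,k_*\geq1$ such that, for all $k\ge k_*$ and $b,c\in\R$,
\begin{align}\label{lower}
|ikb-c|\le Ck^{(d+1)/2}\sum_{l=1}^2\Big|\int_\Gamma\big(b\,\pnu V^l_k-c\,V^l_k\big)\,dS\Big|.
\end{align}
\end{proposition}

\subsection{Normal chords}

Let $\kappa_1,\dots,\kappa_{d-1}$ be the eigenvalues of $d\nu$, and let $K$ be their product. If $d\geq4$, choose the origin so that $x\cdot\nu\ge0$ on $\Gamma$. Let $x_*$ be a point of $\Gamma$ farthest from the origin. All principal curvatures at $x_*$ are at least $1/|x_*|$. We denote by $E$ the connected component of $x_*$ in the open set where all the $\kappa_i$ are positive.

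For $x\in E$, the connected component of $x$ in $\overline\Omega\cap(x+\R\nu(x))$ is a segment $[x,\sigma(x)]$, with
\[
\sigma(x)=x-w(x)\nu(x),\qquad w(x)>0.
\]
We call it the \emph{chord} of $x$. Between its endpoints it can meet $\Gamma$ only tangentially. It is a \emph{double normal} if it is normal to $\Gamma$ at $\sigma(x)$, and in that case $\nu(\sigma(x))=-\nu(x)$.

\begin{lemma}\label{lem:chords}
Assume {\bf (H1)}, and suppose that the chord of every $x\in E$ is a double normal. Then $w$ is constant on $E$, the numbers $\mu_i=1-w\kappa_i$ do not vanish there, and
\begin{align}\label{KK}
|K(\sigma(x))|=K(x)\Big/\prod_i|\mu_i(x)|.
\end{align}
If in addition $\prod_i|\mu_i|\equiv1$ on $E$, then either $\Omega$ is a ball, or $d=3$ and $\mu_1\mu_2\equiv-1$ on $E$.
\end{lemma}

\begin{proof}
Let $x_m\to x$ in $E$. The points of the normal line just beyond $\sigma(x)$ lie outside $\overline\Omega$, so $\limsup w(x_m)\le w(x)$. Any limit point of $\sigma(x_m)$ is thus a point of $\Gamma\cap[x,\sigma(x)]$ with normal $-\nu(x)$, and must be $\sigma(x)$. Hence $w$ is continuous, and then smooth by the implicit function theorem. Since $d\sigma$ takes values in $\nu^\perp$, we get $dw=0$. Differentiating $\nu\circ\sigma=-\nu$ gives
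\[
d\nu_{\sigma(x)}\,(I-w\,d\nu_x)=-d\nu_x.
\]
The right-hand side is invertible, so $\mu_i\neq0$ and \eqref{KK} holds.

Now let $\prod_i|\mu_i|\equiv1$. The number of negative $\mu_i$ is constant on $E$. It is at least one, because every $\mu_i<1$. If $d\ge4$, star-shapedness gives
\[
|x_*|=x_*\cdot\nu(x_*)=w-\sigma(x_*)\cdot\nu(\sigma(x_*))\le w,
\]
so all the $\mu_i$ are negative. The same is true if $d=2$, and if $d=3$ unless $\mu_1\mu_2\equiv-1$.

Suppose then that all $\mu_i<0$. We have $\kappa_i>1/w$ on $E$, so $E$ is closed and $E=\Gamma$. Thus $\Omega$ is strictly convex, and it has constant width $w$. By \eqref{KK}, its Gauss curvature is an even function of the normal. Minkowski's uniqueness theorem \cite[Section 8.1]{Sch} states that this function determines a convex body up to translation. Hence $\Omega$ is centrally symmetric, and a centrally symmetric body of constant width is a ball.
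\end{proof}

\subsection{The second term of the expansion}

Put $n=d-1$ and $z_\pm=\pm ikb-c$. By homogeneity we may assume $|z_\pm|=1$.

Let $x^0\in\Gamma$ satisfy $\nu(x^0)=\pm\xi$ and $K(x^0)\ne0$, and suppose that $\eta=1$ near $x^0$. Write $\Gamma$ near $x^0$ as a graph $x=x^0+y-f(y)\xi$ over $y\in\xi^\perp$, in coordinates where $f''(0)=\operatorname{diag}(\alpha_i)$. Then
\[
(ikb\,\nu\cdot\xi-c)\,dS=\Big(z_\pm-c\big(\sqrt{1+|\nabla f|^2}-1\big)\Big)dy.
\]
By the stationary phase formula \cite[Theorem 7.7.5]{Hor}, the contribution of $x^0$ to the integral $\int_\Gamma\eta\,(ikb\,\nu\cdot\xi-c)e^{ikx\cdot\xi}\,dS$ is
\begin{align}\label{sp}
\Big(\frac{2\pi}k\Big)^{n/2}\,\frac{e^{ikx^0\cdot\xi-\frac{i\pi}4\operatorname{sgn}f''}}{|K(x^0)|^{1/2}}\;z_\pm\Big(1+\frac a{ik}+O(k^{-2})\Big),\qquad a=\Lambda(f)-\frac c{2z_\pm}\tr f'',
\end{align}
where derivatives are evaluated at $0$ and
\begin{align}\label{Lambda}
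\Lambda(f)=-\frac18\sum_{i,j}\frac{f_{iijj}}{\alpha_i\alpha_j}+\frac18\sum_{i,j,l}\frac{f_{iil}f_{jjl}}{\alpha_i\alpha_j\alpha_l}+\frac1{12}\sum_{i,j,l}\frac{f_{ijl}^2}{\alpha_i\alpha_j\alpha_l}.
\end{align}
The remainder is locally uniform in $\xi$. It is uniform in $(b,c)$, because $|kb|,|c|\le1$. The coefficient $a$ is bounded, and
\begin{align}\label{rea}
\re a=\Lambda(f)+\tfrac12c^2\tr f''.
\end{align}

\begin{lemma}\label{lem:tube}
In the setting of Lemma \ref{lem:chords}, suppose that $d=3$ and $\mu_1\mu_2\equiv-1$ on $E$. For $x\in E$, let $f$ and $\tilde f$ be the graph functions at $x$ and $\sigma(x)$, both taken with $\xi=\nu(x)$. Then $\tr f''-\tr\tilde f''=4/w$, and the continuous function
\[
\D(x)=\Lambda(f)-\Lambda(\tilde f)
\]
is not constant on $E$.
\end{lemma}

\begin{proof}
After a dilation we may take $w=1$. Write $\mu_1=e^{\vartheta}$ and $\mu_2=-e^{-\vartheta}$. The function $\vartheta$ is smooth and negative on $E$. Let $B=I-d\nu$, whose eigenvalues are $\mu_1$ and $\mu_2$.

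\smallskip\noindent$\bullet$ \textit{Step 1: Legendre transforms.} Let $P(\zeta)=\zeta\cdot y-f(y)$, where $\zeta=\nabla f(y)$. Differentiating $f''(y)=P''(\nabla f(y))^{-1}$, we find at the origin
\[
P_{ij}=\frac{\delta_{ij}}{\alpha_i},\qquad f_{ijl}=-\alpha_i\alpha_j\alpha_lP_{ijl},\qquad
f_{iijj}=\alpha_i^2\alpha_j^2\Big(-P_{iijj}+\sum_l\alpha_l\big(P_{iil}P_{jjl}+2P_{ijl}^2\big)\Big).
\]
Introduce the symmetric trilinear form $\mathcal C(u,u',u'')=\sum_{i,j,l}u_iu'_ju''_lP_{ijl}^2$. Then \eqref{Lambda} becomes
\begin{align}\label{LambdaP}
\Lambda(f)=\frac18\sum_{i,j}\alpha_i\alpha_jP_{iijj}-\frac16\,\mathcal C(\alpha,\alpha,\alpha).
\end{align}

If $x'$ is the point of $\Gamma$ near $x$ whose normal is parallel to $\zeta+\xi$, then $P(\zeta)=(x'-x)\cdot(\zeta+\xi)$. Since $\sigma(x')=x'-\nu(x')$, the Legendre transform of $\tilde f$ is
\[
\tilde P(\zeta)=P(\zeta)+1-\sqrt{1+|\zeta|^2}.
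\]
Consequently $\tilde f''(0)=\operatorname{diag}(\beta_i)$ with $1/\beta_i=1/\alpha_i-1$, and at the origin
\begin{align}\label{tildeP}
\tilde P_{ijl}=P_{ijl},\qquad\tilde P_{iijj}=P_{iijj}+1+2\delta_{ij}.
\end{align}
Thus $\alpha_i=1-\mu_i$ and $\beta_i=\mu_i^{-1}-1$. With $\gamma_i=\beta_i-\alpha_i=\alpha_i\beta_i=\alpha_i^2/\mu_i$, we have
\begin{align}\label{sums}
\sum_i\alpha_i=2-2\sinh\vartheta,\qquad\sum_i\beta_i=-2-2\sinh\vartheta,\qquad\sum_i\gamma_i=-4.
\end{align}
This proves the assertion about the traces.

\smallskip\noindent$\bullet$ \textit{Step 2: A formula for $\D$.} By \eqref{KK}, $|\det P''|=|\det\tilde P''|$ for all small $\zeta$. Taking logarithms and differentiating twice in $\zeta_j$ gives, at the origin,
\[
\sum_i\big(\alpha_iP_{iijj}-\beta_i\tilde P_{iijj}\big)=\sum_{i,l}(\alpha_i\alpha_l-\beta_i\beta_l)P_{ijl}^2.
\]
Multiply by $\alpha_j+\beta_j$, sum over $j$, and use \eqref{tildeP} in the mixed terms. The result is
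\[
\sum_{i,j}\big(\alpha_i\alpha_jP_{iijj}-\beta_i\beta_j\tilde P_{iijj}\big)=\sum_{i,j}(1+2\delta_{ij})\alpha_i\beta_j+\mathcal C(\alpha,\alpha,\alpha+\beta)-\mathcal C(\beta,\beta,\alpha+\beta).
\]
Together with \eqref{LambdaP} for $f$ and $\tilde f$, this eliminates the fourth derivatives:
\[
\D=\frac18\sum_{i,j}(1+2\delta_{ij})\alpha_i\beta_j+\frac1{24}\,\mathcal C(\gamma,\gamma,\gamma).
\]
By \eqref{sums}, the first term equals $\frac12\sinh^2\vartheta-\frac32$. For the second, $f_{iil}$ is the derivative of $\kappa_i$ along the principal direction $e_l$, so $f_{iil}^2=\mu_i^2(\partial_l\vartheta)^2$. Therefore
\[
\mathcal C(\gamma,\gamma,\gamma)=\sum_{i,j,l}\frac{f_{ijl}^2}{\mu_i\mu_j\mu_l}=\frac{4(\partial_1\vartheta)^2}{\mu_1}+\frac{4(\partial_2\vartheta)^2}{\mu_2},
\]
and we arrive at
\begin{align}\label{Dformula}
6\D=\langle B^{-1}\nabla_\Gamma\vartheta,\nabla_\Gamma\vartheta\rangle+3\sinh^2\vartheta-9.
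\end{align}

\smallskip\noindent$\bullet$ \textit{Step 3: $\D$ is not constant.} The smaller principal curvature $\kappa_1=1-e^\vartheta$ is positive on $E$ and tends to zero at any point of $\partial E$. It therefore attains its maximum at a point of $E$. At that point $\nabla_\Gamma\vartheta=0$. Let $\Theta$ be the Hessian of $\vartheta$ there, and put $M=B^{-1}\Theta$.

If $\D$ were constant, the Hessian of \eqref{Dformula} would give $2\Theta B^{-1}\Theta+6\sinh\vartheta\cosh\vartheta\,\Theta=0$. That is,
\[
M^2=\varrho M,\qquad\varrho=-3\sinh\vartheta\cosh\vartheta>0.
\]
The eigenvalues of $M$ would lie in $\{0,\varrho\}$, so $\tr M\ge0$.

On the other hand, at a non-umbilic point where both principal curvatures are critical, the Gauss and Codazzi equations give the identity used in Hilbert's lemma:
\[
\nabla^2\kappa_1(e_2,e_2)-\nabla^2\kappa_2(e_1,e_1)=(\kappa_1-\kappa_2)K.
\]
Here $\nabla^2\kappa_1=-e^\vartheta\Theta=\Theta/\mu_2$ and $\nabla^2\kappa_2=-e^{-\vartheta}\Theta=-\Theta/\mu_1$. Hence $\tr M=(\kappa_1-\kappa_2)K<0$, a contradiction.
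\end{proof}

\subsection{Proof of Proposition \ref{prop:beam}}

We first attach a beam to a point $x_0\in E$. Let $\xi_0=\nu(x_0)$, let $X(\xi)$ be the local inverse of the Gauss map near $x_0$, and put $p(\xi)=X(\xi)\cdot\xi$. The spherical gradient of $x\cdot\xi-p(\xi)$ is the projection of $x-X(\xi)$ onto $\xi^\perp$. At $\xi=\xi_0$, it vanishes only if $x$ lies on the line $\ell=x_0+\R\xi_0$.

Cut $\ell$ at two points outside $\overline\Omega$, slightly beyond the two ends of the chord. Let $J$ be the part of $\ell\cap\overline\Omega$ between the cuts. It is compact and relatively open in $\ell\cap\overline\Omega$. If the cuts are close enough to the ends, the only points of $J\cap\Gamma$ with normal $\pm\xi_0$ are $x_0$ and, for a double normal, $\sigma(x_0)$.

Take $\eta$ equal to $1$ near $J$ and supported in a small neighborhood of $J$. Then $\overline\Omega\cap\supp\nabla\eta$ misses $\ell$. Take $\chi\geq0$ supported sufficiently near $\xi_0$, normalized so that
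\[
dm=\chi(\xi)K(X(\xi))^{-1/2}\,d\xi
\]
is a probability measure. These choices define a beam. Put
\[
\mathcal I=\Big(\frac k{2\pi}\Big)^{n/2}\int_\Gamma(b\,\pnu V_k-cV_k)\,dS.
\]
The term containing $\pnu\eta$ is $O(k^{-\infty})$. We evaluate the rest by applying \eqref{sp} on $\Gamma$ for each $\xi$, and then integrating against $e^{-ikp}\chi\,d\xi$.

\smallskip\noindent$\bullet$ \textit{Case 1: The chord of some $x_0\in E$ is not a double normal.} For small supports, $X(\xi)$ is the only critical point of $x\cdot\xi$ in $\Gamma\cap\supp\eta$. Thus $|\mathcal I|=1+O(k^{-1})$, and \eqref{lower} holds with $V^1=V^2=V$.

\smallskip
In the remaining cases, Lemma \ref{lem:chords} applies. For small supports there are exactly two critical points, $X(\xi)$ and $X(\xi)-w\xi$, and both are nondegenerate.

\smallskip\noindent$\bullet$ \textit{Case 2: $\prod_i|\mu_i|\ne1$ at some $x_0\in E$.} By \eqref{KK}, the two leading terms of $\mathcal I$ have moduli $1$ and $\int\prod_i|\mu_i(X(\xi))|^{1/2}\,dm$. These differ if $\supp\chi$ is small. Hence $|\mathcal I|$ is bounded below for large $k$, and again one beam suffices.

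\smallskip\noindent$\bullet$ \textit{Case 3: $\prod_i|\mu_i|\equiv1$ on $E$.} Since $\Omega$ is not a ball, we have $d=3$ and $\mu_1\mu_2\equiv-1$. By Lemma \ref{lem:tube}, we can attach beams to two points of $E$ so that the corresponding averages $\D_l=\int\D(X(\xi))\,dm$, $l=1,2$, are different. Formula \eqref{sp} gives
\[
\mathcal I_l=\varepsilon\Big(1+\frac{a_l}{ik}\Big)+\tilde\varepsilon\Big(1+\frac{\tilde a_l}{ik}\Big)+O(k^{-2}),\qquad\varepsilon=-iz_+,\quad\tilde\varepsilon=e^{-ikw}z_-.
\]
Here $a_l$ and $\tilde a_l$ are the averages of the coefficient $a$ at the two ends of the chords. By \eqref{rea} and Lemma \ref{lem:tube}, $\re(a_l-\tilde a_l)=\D_l+2c^2/w$. Now
\[
\Big(1-\frac{\tilde a_1}{ik}\Big)\mathcal I_1-\Big(1-\frac{\tilde a_2}{ik}\Big)\mathcal I_2=\frac\varepsilon{ik}\big[(a_1-\tilde a_1)-(a_2-\tilde a_2)\big]+O(k^{-2}).
\]
The bracket has real part $\D_1-\D_2\ne0$, whatever $k$, $b$ and $c$ are. Hence $|\mathcal I_1|+|\mathcal I_2|\ge1/(Ck)$ for large $k$, which is \eqref{lower}.\qed

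\section{Observability of the associated wave system}\label{sec:wave}

\begin{proposition}\label{prop:wave}
Assume {\bf (H1)} and {\bf (H2)}. There are $L,C>0$ and $N\in\mathbb N$ such that, for every finite sum $u=\sum u_j\phi_j\in\N^\perp$, the wave $U(s)=\cos(s\sqrt A)u$ satisfies
\[
\|u\|\le C\|U^\circ\|_{H^N(\Gamma_L)}.
\]
\end{proposition}

\begin{proof}
If $\Omega$ is a ball, the pair $(0,1)$ is radial. Then $[U]=0$, and Lemma \ref{lem:mult} gives the result. Suppose from now on that $\Omega$ is not a ball.

\smallskip\noindent$\bullet$ \textit{Step 1: An identity for the mean of the trace.} Let $V$ be one of the two beams of Proposition \ref{prop:beam}. For $x\in\Gamma$ and $k\in\R$, set
\[
g(x,k)=\pnu V_k-\Delta_\Gamma V_k-k^2V_k,\qquad\mathcal H(k)=\int_\Gamma g(x,k)\,dS=\int_\Gamma(\pnu V_k-k^2V_k)\,dS.
\]
Note that $\mathcal H(-k)=\overline{\mathcal H(k)}$. Since $\pnu\phi_j=(\Delta_\Gamma+k_j^2)\phi_j$ on $\Gamma$, Green's formula and \eqref{quasi} give
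\begin{align}\label{green}
\mathcal H(\pm k_j)[\phi_j]+\int_\Gamma g(x,\pm k_j)\phi_j^\circ\,dS=r_j^\pm,\qquad r_j^\pm=\int_\Omega\phi_j(\Delta+k_j^2)V_{\pm k_j}\,dx=O(k_j^{-\infty}).
\end{align}

For a function $F(k)$, let $F(D)$ act on finite sums of exponentials by $F(D)e^{iks}=F(k)e^{iks}$. We can write
\[
g(x,k)=\sum_{m=0}^2\int_{\supp\chi}(ik)^me^{ik(x\cdot\xi-p(\xi))}g_m(x,\xi)\,d\xi,
\]
where the $g_m$ are bounded and $|x\cdot\xi-p(\xi)|\le L_1$, for a constant $L_1$ common to both beams. So $g(x,D)$ and $\mathcal H(D)$ are bounded superpositions of derivatives of order at most two composed with translations by at most $L_1$. With $L=L_0+L_1$, they map $H^4(-L,L)$ to $H^2(-L_0,L_0)$, uniformly in $x$. For the same reason, $\mathcal H(D)$ maps $H^4(\Gamma_L)$ to $H^2(\Gamma_{L_0})$.

\smallskip\noindent$\bullet$ \textit{Step 2: High frequencies.} Let $k^*\ge k_*$, and let $u$ be any finite sum containing only frequencies $k_j\ge k^*$. Consider the wave
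\[
Z=\mathcal H(D)U=\frac12\sum_{j,\pm}u_j\mathcal H(\pm k_j)e^{\pm ik_js}\phi_j.
\]
By \eqref{green}, the two parts of its trace are
\[
Z^\circ=\mathcal H(D)U^\circ,\qquad[Z]=-\int_\Gamma g(x,D)U^\circ(x,\cdot)\,dS+\frac12\sum_{j,\pm}u_jr_j^\pm e^{\pm ik_js}.
\]
Apply Lemma \ref{lem:mult} to $Z$. We estimate the last sum by the Cauchy--Schwarz inequality, using $k_j\ge j^{1/d}/C$, and obtain
\[
\sum_jk_j^2|\mathcal H(k_j)|^2|u_j|^2\le C\|U^\circ\|^2_{H^4(\Gamma_L)}+C\sum_jk_j^{-4d-2}|u_j|^2,
\]
with $C$ independent of $k^*$.

Add these inequalities for the two beams. By \eqref{lower} with $b=1$ and $c=k_j^2$, the resulting left-hand side is at least $C^{-1}\sum_jk_j^{5-d}|u_j|^2\geq C^{-1}\sum_jk_j^{-4d}|u_j|^2$. Fix $k^*$ large enough to absorb the last term. Then
\begin{align}\label{high}
\|A^{-d}u\|\le C\|U^\circ\|_{H^4(\Gamma_L)}.
\end{align}

\smallskip\noindent$\bullet$ \textit{Step 3: All frequencies.} Let $u\in\N^\perp$ be a finite sum. Split it as $u'+u''$, where $u'$ contains the frequencies below $k^*$, and split $U=U'+U''$ accordingly. Let
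\[
q(\lambda)=\lambda^d\prod_{k_j<k^*}(\lambda-k_j^2).
\]
We may apply \eqref{high} to $q(A)u$, whose wave is $q(-\partial_s^2)U$. This gives $\|u''\|\le C\|U^\circ\|_{H^N(\Gamma_L)}$, with $N=4+2\deg q$.

The vector $u'$ lies in a fixed finite-dimensional subspace of $\N^\perp$, on which the map $u'\mapsto(U')^\circ\in L^2(\Gamma_L)$ is injective. Indeed, cosines of distinct frequencies are independent, so $(U')^\circ=0$ forces every spectral component of $u'$ to have constant trace, and hence $u'\in\N$. Therefore
\[
\|u'\|\le C\|(U')^\circ\|_{L^2(\Gamma_L)}\le C\|U^\circ\|_{L^2(\Gamma_L)}+C\|u''\|,
\]
which completes the proof.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Observability and controllability}

Passing from waves to heat is an idea of Russell \cite{Rus}; see \cite{EZ} for transforms that turn heat solutions into waves. We use a power series for this purpose, and then iterate an interpolation inequality, in the spirit of \cite{Mil,AEWZ}.

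\begin{proof}[Proof of Theorem \ref{thm:obs}]
The projection $\Pi$ commutes with the semigroup, and $\Pi u$ contributes to neither side of \eqref{obs}. By density and \eqref{energy}, we may assume that $u$ is a nonzero finite sum of eigenfunctions in $\N^\perp$. Since the semigroup is contractive, we may also assume $T\le1$.

\smallskip\noindent$\bullet$ \textit{Step 1: Time derivatives of the observation.} Let $\|u\|=1$ and $0<\tau\le1$. Put
\[
o(t)=\nabla_\Gamma\psi_\Gamma(t)|_\G,\qquad\epsilon=\|o\|_{L^2(\G\times(0,\tau))}\le1.
\]
The $L^2(\G)$-valued function $o$ is holomorphic, and its norm is at most $(\re t)^{-1/2}$ for $\re t>0$. Hence
\[
F(z)=\tau^{-1/2}\int_\tau^{\tau(1+z)}o(t)\,dt
\]
has norm at most $2$ for $|z|\le3/4$, and at most $\epsilon$ on $[-1/4,0]$. The two-constants theorem gives $\|F(z)\|_{L^2(\G)}\le2\epsilon^{\theta_1}$ on $|z|=1/2$, for an absolute constant $\theta_1\in(0,1)$. By Cauchy's inequalities,
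\begin{align}\label{cauchy}
\|o^{(m)}(\tau)\|_{L^2(\G)}\le4\tau^{-1/2}(m+1)!\,(2/\tau)^m\epsilon^{\theta_1},\qquad m\ge0.
\end{align}

\smallskip\noindent$\bullet$ \textit{Step 2: An interpolation inequality.} Let $L$ and $N$ be as in Proposition \ref{prop:wave}, and consider
\[
U(s)=\cos(s\sqrt A)\psi(\tau)=\sum_{m\ge0}\frac{s^{2m}}{(2m)!}\,\pt^m\psi(\tau).
\]
From \eqref{cauchy} and $(m+1)!/(2m)!\le2^m/m!$ we get, for $|s|\le L$,
\[
\|\nabla_\Gamma U_\Gamma(s)\|_{L^2(\G)}\le4\tau^{-1/2}e^{4L^2/\tau}\epsilon^{\theta_1}.
\]
Also $\|e^{\sqrt A}U(s)\|\le\sup_{k\ge0}e^{k-\tau k^2}=e^{1/(4\tau)}$. Lemma \ref{lem:analytic} and Poincar\'e's inequality on $\Gamma$ now yield
\[
\|U^\circ\|_{L^2(\Gamma_L)}\le Ce^{C/\tau}\epsilon^{\theta_0\theta_1}.
\]
On the other hand, $\|U^\circ\|_{H^{2N}(\Gamma_L)}\le C\|(I+A)^{2N}\psi(\tau)\|\le C\tau^{-2N}$. Interpolate between these two bounds and apply Proposition \ref{prop:wave} to $\psi(\tau)$. With $\theta=\theta_0\theta_1/2$, and after removing the normalization of $u$, we obtain
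\begin{align}\label{interp}
\|\psi(\tau)\|\le\Big(Ce^{C/\tau}\|\nabla_\Gamma\psi_\Gamma\|_{L^2(\G\times(0,\tau))}\Big)^\theta\|\psi(0)\|^{1-\theta}.
\end{align}

\smallskip\noindent$\bullet$ \textit{Step 3: Iteration.} Let $t_m=(1-\theta/2)^mT$ and $\tau_m=t_m-t_{m+1}$. Applying \eqref{interp} on each interval $(t_{m+1},t_m)$ gives, for every $M\geq1$,
\[
\|\psi(T)\|\le\|u\|^{(1-\theta)^M}\prod_{m=0}^{M-1}\Big(Ce^{C/\tau_m}\|\nabla_\Gamma\psi_\Gamma\|_{L^2(\Sigma_\G)}\Big)^{\theta(1-\theta)^m}.
\]
We have $\sum_m\theta(1-\theta)^m=1$ and $\sum_m(1-\theta)^m/\tau_m\le C/T$. Letting $M\to\infty$ proves \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $u\in\LL$, let $\mathcal Ru$ be the restriction of $\nabla_\Gamma(e^{-(T-t)A}u)_\Gamma$ to $\Sigma_\G$. The weak solution $y\in C([0,T];\LL)\cap L^2(0,T;\mathbb H^1)$ of \eqref{control} satisfies
\[
\langle y(T),u\rangle=\langle y^0,e^{-TA}u\rangle-\iint_{\Sigma_\G}h\cdot\mathcal Ru\,dS\,dt.
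\]
By Theorem \ref{thm:obs}, the map $\mathcal Ru\mapsto\langle y^0,(I-\Pi)e^{-TA}u\rangle$ is a well-defined linear functional of norm at most $Ce^{C/T}\|y^0\|$. Its Riesz representative $h$ gives $y(T)=e^{-TA}\Pi y^0$.

Taking $u\in\N$ shows that $\Pi y(T)=e^{-TA}\Pi y^0$ for every control. So a nonconstant eigenfunction in $\N$ cannot be driven to a constant. The last assertion follows from Theorem \ref{thm:blind}, proved below.
\end{proof}

\subsection{The size of the blind space}

\begin{proof}[Proof of Theorem \ref{thm:over}]
If $u$ solves \eqref{over}, the Rellich--Pohozaev identity reads
\[
k^2\int_\Omega u^2\,dx=\frac d2|\Omega|(c^2+k^2b^2)+\frac{d-2}2|\Gamma|\,bc.
\]
Thus $\|u\|_{L^2(\Omega)}\le C|ikb-c|$ for $k\ge1$. For each of our two beams, Green's formula and \eqref{quasi} give
\[
\Big|\int_\Gamma(b\,\pnu V_k-cV_k)\,dS\Big|=\Big|\int_\Omega u\,(\Delta+k^2)V_k\,dx\Big|\le Ck^{-d-1}|ikb-c|.
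\]
For large $k$, \eqref{lower} then forces $b=c=0$, and so $u=0$.

For bounded $k$, we use the Fourier criterion familiar from the Pompeiu problem (see \cite{Ber}). Problem \eqref{over} has a solution with data $(b,c)$ if and only if the Fourier transform of the measure
\[
\mathfrak m=k^2b\,\mathbf 1_\Omega\,dx+c\,dS
\]
vanishes on the sphere of radius $k$. Necessity is Green's formula against plane waves. For sufficiency, let $v$ be the outgoing solution of $(\Delta+k^2)v=-\mathfrak m$ in $\R^d$. Its far field vanishes, and $\R^d\setminus\overline\Omega$ is connected, so $v=0$ there by Rellich's lemma. The interior Cauchy data of $v$ are then $(0,c)$, and $u=v+b$ solves \eqref{over}.

Consider the Gram matrix of $\widehat{\mathbf 1_\Omega}(k\,\cdot)$ and $\widehat{dS}(k\,\cdot)$ in $L^2(\mathbb S^{d-1})$. It is real, by the symmetry $\xi\mapsto-\xi$, and it is analytic in $k\in\R$. By the criterion, its determinant vanishes at $k>0$ exactly when \eqref{over} has a nonzero solution. We have seen that this does not happen for large $k$. The determinant therefore has finitely many positive zeros.

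Finally, if two solutions with the same $k$ have data $(b,c)$ and $(b',c')$, Green's formula gives $(bc'-b'c)|\Gamma|=0$. The data are proportional, and hence so are the solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Part (a) is contained in Lemma \ref{lem:blind}.

For (b), let $\phi$ be an eigenfunction on $r\Omega$ with eigenvalue $\lambda>0$ and constant trace $b$, which is necessarily nonzero. Then $u(x)=\phi(rx)$ solves \eqref{over} in $\Omega$ with $k^2=r^2\lambda$ and $c=r\lambda b$. In particular,
\begin{align}\label{size}
r=k^2b/c.
\end{align}
By Theorem \ref{thm:over}, there are finitely many such $u$ up to scalar factors, and each determines $r$. Together with Lemma \ref{lem:blind}, this proves (b).

Conversely, a solution of \eqref{over} with $bc>0$ gives a nonconstant blind mode on $r\Omega$, with $r$ as in \eqref{size}. To prove (c), it remains to find one. We follow Wheeler's bifurcation argument \cite{Whe}. His branches have $bc<0$, so we start from a different root of the Bessel Wronskian $W_m=J_1J_m'-J_1'J_m$.

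The tabulated zeros of the Bessel functions \cite[Chapter 9]{AS} show that, on $[12,13]$,
\[
J_0>0>J_1,\qquad J_m>0\ \ (m\ge9),\qquad J_m'>0\ \ (m\ge18).
\]
On this interval $J_1'=J_0-J_1/k>0$, so $W_m<0$ for $m\ge18$. Moreover,
\[
W_9=J_1J_8-J_0J_9-\frac8kJ_1J_9,\qquad(kW_9)'=\frac{80}kJ_1J_9<0.
\]
To five decimals,
\[
\begin{array}{c|rrrr}
k&J_0&J_1&J_8&J_9\\\hline
12&0.04769&-0.22345&0.04510&0.23038\\
13&0.20693&-0.07032&-0.14105&0.06698
\end{array}
\]
so $W_9(12)>0.013$ and $W_9(13)<-0.0009$. Hence $W_9$ has a simple zero $\hat k\in(12,13)$.

Let $\mathcal X\subset C^{2,1/2}$ and $\mathcal Y\subset C^{1,1/2}$ be the spaces of even, $2\pi/9$-periodic functions of the polar angle $\varphi$ with mean zero. Take $k\in(12,13)$. Since $J_{9j}(k)\ne0$ for all $j\ge0$, the Dirichlet problem for $\Delta+k^2$ in the unit disc is invertible on functions with these symmetries. So, for small $\rho\in\mathcal X$, there is a unique symmetric solution $u$ in $\{|x|<1+\rho(\varphi)\}$ with boundary value $1$.

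Let $\mathcal F(k,\rho)\in\mathcal Y$ be $\pnu u$, as a function of $\varphi$, minus its mean. The map $\mathcal F$ is smooth, and $\mathcal F(k,0)=0$. With the radial profile $u_0(t)=J_0(kt)/J_0(k)$, and the Dirichlet-to-Neumann map $\mathcal T_k$ of the disc, we have
\[
\partial_\rho\mathcal F(k,0)=u_0''(1)-u_0'(1)\mathcal T_k,\qquad
\partial_\rho\mathcal F(k,0)\cos m\varphi=\frac{k^2W_m(k)}{J_0(k)J_m(k)}\cos m\varphi.
\]
This operator is a compact perturbation of the isomorphism $-u_0'(1)\mathcal T_0:\mathcal X\to\mathcal Y$, so it is Fredholm of index zero. At $\hat k$, its kernel is spanned by $\cos9\varphi$. The transversality condition holds because $W_9'(\hat k)\neq0$.

The Crandall--Rabinowitz theorem \cite{CR} therefore gives zeros $(k,\rho)\to(\hat k,0)$ of $\mathcal F$ with $\rho\ne0$. They solve \eqref{over} with $b=1$ and with $c$ close to $-\hat kJ_1(\hat k)/J_0(\hat k)>0$. The domains are strictly convex, since $\rho$ is small in $C^2$. They are not discs, since a disc with these symmetries would have $\rho$ constant, hence zero. As $c\ne0$, their boundaries are analytic by the free boundary regularity theorem of Kinderlehrer and Nirenberg \cite{KN}. This proves (c).
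\end{proof}

\section{Further comments}\label{sec:comments}

\subsection{On the geometric hypotheses}

Star-shapedness for $d\ge4$ is used only in Lemma \ref{lem:chords}, to exclude numbers $\mu_i$ of both signs. Removing it would require a substitute for Lemma \ref{lem:tube}, whose last step relies on there being only two principal curvatures. We have not found one.

Analyticity is used only in Lemma \ref{lem:analytic}. We do not know whether \eqref{obs} holds for an arbitrary open part of a boundary that is merely smooth. If $\Gamma$ is disconnected, one function of time is lost on each component, and spherical shells also have an infinite-dimensional blind space.

\subsection{Potentials and nonlinear terms}

The equation in \cite{SCM} contains bounded potentials and reaction terms. Our results concern its linearization at rest with zero potentials. Time-dependent potentials would need another method, because Section \ref{sec:wave} uses invariance under time translations. For the semilinear equation controlled by a surface flux, the total mass is not controllable at the linear level. Local null controllability would therefore have to exploit the reaction terms, and it does not follow from Corollary \ref{cor} by an inverse function theorem.

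\end{document}
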